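# When Do Stochastic Gradient Twin Support Vector Machines Stop?

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic gradient twin support vector machine (SGTSVM) of Wang et al. terminates as soon as one update is shorter than a tolerance $\varepsilon$. In this paper, we determine when this happens and how accurate the output is. In the worst case over bounded datasets, there is a sharp threshold in the penalty parameters: the mean squared error has order $\varepsilon$ if $c_2>1+c_1$, and it does not tend to zero otherwise. For nondegenerate densities in $\mathbb R^n$, the sign of one explicit scalar decides whether the number of iterations has order $\varepsilon^{-1}$ or $\varepsilon^{-(n+1)/(n+2)}$. In the second case, this number has a Weibull limit law and is asymptotically independent of the normalized error. In addition, we derive its law on large finite datasets. On the artificial data of Wang et al., the termination test alone yields a speedup over PEGASOS of the reported order of magnitude.

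## 1. Introduction

Twin support vector machines (TWSVM) [2, 3] classify with two nonparallel hyperplanes. For large problems, Wang et al. [1] proposed SGTSVM, a counterpart of PEGASOS [4] that draws one sample from each class per iteration. It stops when two successive iterates differ by less than $\varepsilon$. With this test, it was observed to need up to a hundred times fewer iterations than PEGASOS, and this was interpreted as faster convergence.

However, a short update only says that the current point nearly minimizes the loss of the current pair. As a toy example, take the classes $\{1,3\}$ and $\{-1,-3\}$ with $c_1=c_2=0.1$. The TWSVM solution is $(w,b)=(24,-19)/161$. With probability $1/8$, the first negative sample is $-1$ and the second pair is $(1,-1)$. The second update is then exactly zero, and SGTSVM returns $(0.1,-0.1)$ however small $\varepsilon$ is.

We therefore ask when the algorithm stops and what it returns. Our contributions are as follows.

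(i) The test gives an accuracy guarantee that is uniform over bounded datasets if and only if $c_2>1+c_1$ (Theorem 3.1).

(ii) For samples with densities, we identify when the algorithm stops early. In that regime we find the joint limit law of the stopping time and the error, and the leading constant of the mean squared error (Theorem 3.2).

(iii) For a random dataset with class sizes $m_1,m_2$, we find the law of the stopping time, which changes form when the run has about $m_1m_2$ iterations. For $n\ge2$, no relation between the tolerance and the data size is required (Theorem 3.3).

(iv) On the Gaussian example of [1], PEGASOS without bias, SGTSVM, and PEGASOS with bias stop after orders $\varepsilon^{-1/2}$, $\varepsilon^{-2/3}$ and $\varepsilon^{-1}$ iterations, respectively (Corollary 4.1).

Section 2 reviews the algorithms and earlier stopping rules, and Section 3 contains the analysis. Section 4 revisits the experiments of [1], and Section 5 concludes.

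## 2. Related Works

Let $x,\hat x\in\mathbb R^n$ be samples of Classes $+1$ and $-1$. Write $\xi=(x,\hat x)$, $z=(x,1)$, $\hat z=(\hat x,1)$, $u=(w,b)$ and $d=n+1$. The Euclidean norm is $\|\cdot\|$. For $v=(v_w,v_b)\in\mathbb R^d$, put $|v|=\|v_w\|+|v_b|$, so that $\|v\|\le|v|\le\sqrt2\|v\|$. Constants $C$ may change from line to line.

### 2.1. TWSVM and SGTSVM

For $c_1,c_2>0$, let

$$f_\xi(u)=\tfrac12\|u\|^2+\tfrac{c_1}2(u^\top z)^2+c_2(1+u^\top\hat z)_+. \tag{1}$$

The pairs $\xi_1,\xi_2,\dots$ are i.i.d. with independent components, and $u^*=(w^*,b^*)$ minimizes $f=Ef_\xi$. Under uniform sampling from the two classes of a dataset, $f$ is the first TWSVM objective. SGTSVM starts from $u_1=0$ and iterates

$$u_{t+1}=u_t-\nabla_t/t,\qquad \nabla_t=g(u_t,\xi_t),\qquad g(u,\xi)=u+c_1(u^\top z)z+c_2\hat z\,\mathbf 1\{1+u^\top\hat z>0\}. \tag{2}$$

Algorithm 1 of [1] returns $u_{\tau+1}$, where

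$$\tau=\min\{t:|u_{t+1}-u_t|<\varepsilon\}=\min\{t:|\nabla_t|<t\varepsilon\}. \tag{3}$$

In the proofs, the iteration continues after $\tau$. We write $\Delta_t=u_t-u^*$ and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. The second hyperplane has its own test. It is covered by exchanging the classes, changing the sign of $u$, and using its parameters $c_3,c_4$.

### 2.2. PEGASOS

PEGASOS [4] takes steps of size $1/t$ on $\frac12\|w\|^2+c(1-yw^\top x)_+$, using one labelled sample $(x,y)$ per iteration. The variant with bias replaces $w^\top x$ by $w^\top x+b$. We start both at zero and terminate them by (3).

### 2.3. Stopping Rules

Rules with accuracy guarantees have been built from confidence regions [5], from classification margins [6], and recently from the observed trajectory [7]. Feng et al. [8] bound the error at general stopping times and name the successive-difference test as a typical example. Bounds of this kind leave open how large $\tau$ is.

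Two works are closest to ours. Patel [9] studies tests on sampled gradients and controls the probability of stopping too late. He leaves premature stopping to future work, noting that it depends on the distribution of the gradient norm. Galatolo and Chrétien [10] prove an exponential law for the time at which stationary, constant-step stochastic gradient descent enters a small ball. In (3), the process is not stationary, and the target is a growing ball of subgradients. To our knowledge, neither the law of (3) nor the threshold below has been obtained before.

We use classical techniques: moment recursions and linearization for stochastic approximation [11, 12], Le Cam's two-point method [13], stability under replacing samples [14], and Chen's method of Poisson approximation [15]. Poisson limits for rare pairs appear in [16].

## 3. Termination of SGTSVM

In this section, we first describe the small subgradients. We then analyse the worst case, fresh samples, and finite datasets.

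### 3.1. Formation

Call $\xi$ *active* at $u$ if $1+u^\top\hat z>0$. Define

$$g^+(u,\xi)=u+c_1(u^\top z)z+c_2\hat z,\qquad \rho(u,v)=c_2-\|u\|^2+u^\top v-\frac{(v_b-b-c_2)^2}{c_1}, \tag{4}$$

and put $\rho(u)=\rho(u,0)$.

**Lemma 3.1.** For all $u$ and $\xi$:

(i) if $\xi$ is inactive, then $\|g(u,\xi)\|\ge\|u\|\ge1/\|\hat z\|$;

(ii) $c_2(1+u^\top\hat z)=\rho(u,g^+(u,\xi))$;

(iii) if $\xi$ is active, then $\|g(u,\xi)\|\ge(c_2-1-c_1)/\sqrt{1+c_1}$.

*Proof.* In (i), we have $u^\top g\ge\|u\|^2$ and $u^\top\hat z\le-1$. For (ii), substitute $c_1u^\top z=g_b^+-b-c_2$ into $u^\top g^+=\|u\|^2+c_1(u^\top z)^2+c_2u^\top\hat z$.

For (iii), let $D=I+c_1zz^\top$ and $\nu^2=\hat z^\top D^{-1}\hat z$. The last entry of $\hat z$ is $1$, and the last diagonal entry of $D$ is $1+c_1$. Hence $(1+c_1)\nu^2\ge1$ by Cauchy–Schwarz. Since $g=Du+c_2\hat z$ and $D\succeq I$,

$$\nu\|g\|\ge\hat z^\top D^{-1}g=\hat z^\top u+c_2\nu^2>c_2\nu^2-1.$$

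The claim follows because $c_2\nu-1/\nu$ is increasing. ∎

The next lemma is standard [11]. We include it with the uniformity that we need.

**Lemma 3.2.** Let $k\ge1$ be an integer, and suppose that the samples have finite moments of order $4k$. Then $E\|\Delta_t\|^{2k}\le Ct^{-k}$. Moreover, $E\|\Delta_{\sigma+1}\|^{2k}\le Ct^{-k}$ for $t\ge C$ and every finite stopping time $\sigma\ge t$. Here $C$ depends only on $k,c_1,c_2$ and a bound on these moments.

*Proof.* We have $\|u^*\|^2\le2f(0)=2c_2$. Thus $E(\|\nabla_t\|^j\mid\mathcal F_{t-1})\le C(1+\|\Delta_t\|^j)$ for $j\le2k$. Strong convexity gives $\Delta_t^\top E(\nabla_t\mid\mathcal F_{t-1})\ge\|\Delta_t\|^2$. By Taylor's formula,

$$E(\|\Delta_{t+1}\|^{2k}\mid\mathcal F_{t-1})\le\Big(1-\frac{2k}t+\frac C{t^2}\Big)\|\Delta_t\|^{2k}+\frac C{t^2}\|\Delta_t\|^{2k-2}+\frac C{t^{2k}}.$$

For large $t$, Young's inequality bounds the right side by $(1-\frac{3k}{2t})\|\Delta_t\|^{2k}+Ct^{-k-1}$. Induction gives the first claim. The second follows by optional stopping for the nonnegative supermartingale $\|\Delta_{s+1}\|^{2k}+C\sum_{j>s}j^{-k-1}$, $s\ge t$. ∎

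We also need a perturbation bound. Consider two sampling laws with $\|z\|,\|\hat z\|\le M$, at total variation distance $\theta$. The difference of their objectives is $CM^2\theta$-Lipschitz on $\{\|u\|^2\le2c_2\}$. By strong convexity, their minimizers satisfy

$$\|u^*-\tilde u^*\|\le CM^2\theta. \tag{5}$$

### 3.2. Worst-Case Analysis

Fix $n\ge1$ and $M>1$. Let $\mathcal R(\varepsilon)$ be the supremum of $E\|u_{\tau+1}-u^*\|^2$ over all finite datasets with $\|z\|,\|\hat z\|\le M$, sampled uniformly. Repeated samples are allowed.

**Theorem 3.1.** As $\varepsilon\to0$,

$$\mathcal R(\varepsilon)\asymp\begin{cases}\varepsilon,&c_2>1+c_1,\\ 1,&c_2\le1+c_1,\end{cases}$$

with constants depending only on $c_1,c_2,M$. If $c_2<1+c_1$, one dataset gives the lower bound for all small $\varepsilon$.

*Proof.* **Upper bounds.** For $t\ge1+c_1M^2$, the matrix $(1-1/t)I-c_1zz^\top/t$ has norm at most $1-1/t$. So $\|u_{t+1}\|\le\max\{\|u_t\|,c_2M\}$ for such $t$. Hence all iterates and subgradients are bounded in terms of $c_1,c_2,M$. This gives $\mathcal R(\varepsilon)\le C$ and $\tau\le C/\varepsilon$.

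If $c_2>1+c_1$, Lemma 3.1 shows that every run satisfies

$$\tau>\frac1\varepsilon\min\Big\{\frac1M,\ \frac{c_2-1-c_1}{\sqrt{1+c_1}}\Big\}.$$

Lemma 3.2 then gives $\mathcal R(\varepsilon)\le C\varepsilon$.

For the lower bounds, we place all samples on one axis, so we may assume $n=1$. Fix a small $a>0$ with $1+4a^2\le M^2$, and let $u^\pm$ minimize $f_{(0,\pm a)}$. Stationarity gives $u^\pm=-\alpha(\pm a,1/(1+c_1))$ for a hinge multiplier $\alpha\in[0,c_2]$. Since the hinge is active at $u=0$, we have $\alpha\ne0$. Thus $u^+\ne u^-$.

**Lower bound for $c_2>1+c_1$.** Let Class $+1$ be $\{0\}$. For $0\le k\le K$, let Class $-1$ contain $k^2$ copies of $a$ and $(K-k)^2$ copies of $-a$. The minimizers run from $u^-$ to $u^+$, so two consecutive ones are at distance at least $\|u^+-u^-\|/K$.

The Hellinger affinity of the two corresponding sampling laws is the cosine of the angle between $(k,K-k)$ and $(k+1,K-k-1)$. The sine of this angle is at most $2/K$. Hence the laws of $t$ draws are at total variation distance at most $2\sqrt t/K$.

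The algorithm reads at most $t=\lceil C/\varepsilon\rceil$ pairs. Take $K=\lceil4\sqrt t\,\rceil$. Then, on one of the two datasets, the error is at least $\|u^+-u^-\|/(2K)$ with probability at least $1/4$. This proves the bound.

**Reduction for $c_2\le1+c_1$.** It suffices to find $t_0$ and $v$, independent of $\varepsilon$, with the following property. For every small $\varepsilon$, there is a list of $t_0$ pairs in $[-2a,2a]^2$ on which the algorithm stops and returns $v+O(\varepsilon)$.

Indeed, one of $u^\pm$ differs from $v$, say $u^+$. Form a dataset from the samples in the list and $K$ copies of $(0,a)$. By (5), for a large fixed $K$, its minimizer is at distance at least $\|u^+-v\|/2$ from $v$. The list is drawn with probability at least $(t_0+K)^{-2t_0}$.

**The list for $c_2<1+c_1$.** Let $u^\circ=-c_2(a,1/(1+c_1))$. For small $a$, the pair $(0,a)$ is active at $u^\circ$, and its subgradient vanishes there. Repeating this pair gives $u_t\to u^\circ$, by Lemma 3.2.

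For $w\ne0$, the equation $g^+(u,\xi)=0$ has the solution

$$x=-\frac{b+(b+c_2)/c_1}{w},\qquad \hat x=\frac{(b+c_2)x-w}{c_2}. \tag{6}$$

This pair depends continuously on $u$ and equals $(0,a)$ at $u^\circ$. So, for a large $t$, the pair (6) at $u_t$ lies in $[-2a,2a]^2$ and is active. Using it at iteration $t$ gives $\nabla_t=0$. Cut the list at its first zero subgradient. The resulting list works for all small $\varepsilon$.

**The list for $c_2=1+c_1$.** We steer towards $v=(0,-1)$. Put $y=1+b$. While the pair $(0,0)$ is repeated, $w_t=0$ and

$$y_{t+1}=(1-c_2/t)y_t+(c_2/t)\mathbf 1\{y_t\le0\}.$$

If $y_t\le0$ for all $t>c_2$, then $y_t\to1$, a contradiction. So $y_t$ is eventually positive and decreases to zero. None of these subgradients vanishes.

From a large time $t$ on, use blocks of two pairs. The first pair is $(0,a)$, which gives $w_{t+1}=-c_2a/t$ and $y_{t+1}=(1-c_2/t)y_t$. The second, for a chosen $\theta\in[0,1]$, is

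$$x=-\theta a,\qquad \hat x=-a+\frac{c_1\theta a}{c_2}(w_{t+1}x+b_{t+1}).$$

For large $t$, the last bracket lies in $[-1,0]$. Thus $\hat x\in[-2a,-a]$ and $y_{t+1}+w_{t+1}\hat x>0$, so the pair is active. Substitution in (2) gives

$$w_{t+2}=0,\qquad y_{t+2}=\Big(1-\frac{c_2}t\Big)\Big(1-\frac{c_2}{t+1}\Big)y_t-\frac{\theta c_1c_2a^2}{t(t+1)}.$$

Both subgradients in a block have norm at least $c_2a$.

Divide $y_t$ by the accumulated product of the factors $1-c_2/s$, which has order $t^{-c_2}$. A block with $\theta=1$ lowers this quotient by an amount of order $t^{c_2-2}$. Since $c_2>1$, these amounts are not summable. Hence there is a first block in which $\theta=1$ would give $y_{t+2}\le0$.

In that block, choose $\theta$ so that $0<y_{t+2}<\varepsilon/c_2$, and then append $(0,0)$. The last subgradient is $(0,c_2y_{t+2})$, while all earlier ones are bounded away from zero independently of $\varepsilon$. So the algorithm stops at the last pair and returns $v+O(\varepsilon)$. ∎

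The upper bounds do not depend on $n$. They therefore apply to nonlinear SGTSVM, with $x$ replaced by its vector of kernel values.

### 3.3. Analysis for Fresh Samples

We now draw every pair afresh from the class distributions, under the following assumption.

**(A)** The samples $x,\hat x$ have continuous densities $p,q$ that decay faster than every power of the norm, and $w^*\ne0$.

The coordinate $g_b^+$ determines $u^\top z$. Given $x$, the vector $g_w^+$ is a translate of $c_2\hat x$. So, for $w\neq0$, the vector $g^+(u,\xi)$ has the density

$$h(u,v)=\frac1{c_1c_2^n\|w\|}\int_{w^\top x+b=\alpha}p(x)\,q\Big(\frac{v_w-w-c_1\alpha x}{c_2}\Big)\,dS(x),\qquad \alpha=\frac{v_b-b-c_2}{c_1}. \tag{7}$$

Here $dS$ is surface measure, or a unit point mass if $n=1$. The function $h$ is at most $C/\|w\|$, and it is jointly continuous by dominated convergence.

The ball $\{|v|<1\}$ has volume $2\omega_n/d$, where $\omega_n$ is the volume of the Euclidean unit ball in $\mathbb R^n$. Put

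$$\kappa=\frac{2\omega_n}{d}\,h(u^*,0),\qquad \lambda(u,r)=P(|g(u,\xi)|<r).$$

Note that $\kappa>0$ whenever $p$ and $q$ are positive.

**Lemma 3.3.** Under (A), $\lambda(u,r)\le Cr^n$ for all $u$ and $r$. If $\rho(u^*)\ne0$, there are a ball $U$ around $u^*$ and $r_0>0$ such that, for $u\in U$, $r\le r_0$ and all $\xi$:

(i) if $\rho(u^*)<0$, then $|g(u,\xi)|\ge r_0$;

(ii) if $\rho(u^*)>0$, then $|g(u,\xi)|<r$ if and only if $|g^+(u,\xi)|<r$. Consequently, $\lambda(u,r)\le Cr^d$, and $\lambda(u,r)/r^d\to\kappa$ as $(u,r)\to(u^*,0)$.

*Proof.* Given $x$, an active pair with $|g|<r$ has $\hat x$ in a ball of radius $r/c_2$. An inactive one has $\|\hat z\|>1/r$, by Lemma 3.1(i). This proves the first bound.

Choose $U$ and $r_0<\inf_U\|w\|$ so that $\rho(u,v)$ has constant sign for $u\in U$ and $|v|\le r_0$. If $|g|<r_0$, the pair is active by Lemma 3.1(i), so $g=g^+$. If $|g^+|<r_0$, Lemma 3.1(ii) shows that the pair is active exactly when $\rho(u^*)>0$. Both claims follow. ∎

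Both signs occur. For small $c_2$, we have $\|u^*\|\le c_2E\|\hat z\|$, so $\rho(u^*)=c_2-O(c_2^2)>0$. On the other hand, $\rho(u)\le c_2-c_2^2/(1+c_1)$ for every $u$.

Under (A), $f$ is twice continuously differentiable near $u^*$, with Hessian

$$H=\nabla^2f(u^*)=I+c_1Ezz^\top+\frac{c_2}{\|w^*\|}\int_{1+u^{*\top}\hat z=0}\hat z\hat z^\top q(\hat x)\,dS(\hat x)\succeq I.$$

Let $S$ be the covariance of $g(u^*,\xi)$, and let $V$ solve $(H-\frac12I)V+V(H-\frac12I)=S$. We say that $\tau$ *has order* $a_\varepsilon$ if $\tau/a_\varepsilon$ and its inverse are bounded in probability.

**Theorem 3.2.** Assume (A), and let $\varepsilon\to0$.

(i) If $\rho(u^*)<0$, then $\tau$ has order $1/\varepsilon$.

(ii) If $\rho(u^*)>0$ and $\kappa>0$, put

$$T=\Big(\frac{d+1}{\kappa\,\varepsilon^d}\Big)^{1/(d+1)}. \tag{8}$$

Then $\big(\tau/T,\ \sqrt\tau\,(u_{\tau+1}-u^*)\big)$ converges in law to $(W,Z)$, where $W$ and $Z$ are independent, $P(W>s)=e^{-s^{d+1}}$, and $Z\sim N(0,V)$ with $V\succ0$. Moreover,

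$$E\|u_{\tau+1}-u^*\|^2\sim\Gamma\Big(\frac d{d+1}\Big)\frac{\operatorname{tr}V}{T}.$$

*Proof.* (i) By Lemma 3.2 with $k=2$, $u_t\to u^*$ almost surely. For fixed $t_0$, Lemma 3.3 gives $P(\tau<t_0)\to0$. Hence $P(\tau>r_0/\varepsilon)\to1$ by Lemma 3.3(i). Conversely, $P(\tau>t)\le P(|\nabla_t|\ge t\varepsilon)\le C/(t\varepsilon)^2$.

(ii) **Success probabilities.** Put

$$A_k=\{|\nabla_k|<k\varepsilon\},\qquad \lambda_k=P(A_k\mid\mathcal F_{k-1})=\lambda(u_k,k\varepsilon),\qquad \bar\lambda_k=\kappa(k\varepsilon)^d.$$

Note that $T\varepsilon\to0$ and $\sum_{k\le sT}\bar\lambda_k\to s^{d+1}$.

Fix $s,\beta>0$. By Lemma 3.3, there is a ball $U_\beta\subset U$ around $u^*$ such that $|\lambda_k-\bar\lambda_k|\le\beta\bar\lambda_k$ whenever $u_k\in U_\beta$, $k\le sT$ and $\varepsilon$ is small. Outside $U_\beta$, the difference is at most $C(k\varepsilon)^n$. Lemma 3.2 gives $\sum_kk^nP(u_k\notin U_\beta)<\infty$. Therefore

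$$\sum_{k\le sT}E|\lambda_k-\bar\lambda_k|\to0. \tag{9}$$

**Linearization.** Let $\zeta_k=g(u^*,\xi_k)$, $\mu_k=\nabla_k-\nabla f(u_k)-\zeta_k$ and $R_k=\nabla f(u_k)-H\Delta_k$. Then

$$\Delta_{k+1}=(I-H/k)\Delta_k-(\zeta_k+\mu_k+R_k)/k.$$

The $\mu_k$ are martingale differences. Since $g(\cdot,\xi)$ is almost surely continuous at $u^*$, the moment bounds give $E\|\mu_k\|^2\to0$. Since $\nabla f$ is differentiable at $u^*$ and grows at most linearly, they also give $E\|R_k\|=o(k^{-1/2})$.

As $H\succeq I$, the matrices $B_k=-\frac{\sqrt t}k\prod_{j=k+1}^{t-1}(I-H/j)$ satisfy $\|B_k\|\le Ct^{-1/2}$ for $1\le k<t$. Solving the recursion yields

$$\sqrt t\,\Delta_t=\sum_{k<t}B_k\zeta_k+o_P(1). \tag{10}$$

In an eigenbasis of $H$, with eigenvalues $h_i$, the covariance of the sum tends to $S_{ij}\int_0^1s^{h_i+h_j-2}ds=V_{ij}$. By Lindeberg's theorem, the sum converges in law to $Z$. The law of $\zeta_k$ has a positive density near zero, so $S$ and $V$ are positive definite.

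**Independence.** Let $t/T\to s>0$ and $\theta\in\mathbb R^d$. Put $\chi_k=e^{i\theta^\top B_k\zeta_k}$ and $\phi_k=E\chi_k$. Replace the factors $\chi_k\mathbf 1_{A_k^c}$ by $\phi_k(1-\bar\lambda_k)$ one at a time, starting with the last and conditioning on $\mathcal F_{k-1}$. All factors have modulus at most one, so

$$\Big|E\prod_{k<t}\chi_k\mathbf 1_{A_k^c}-\prod_{k<t}\phi_k(1-\bar\lambda_k)\Big|\le\sum_{k<t}\Big(E|\lambda_k-\bar\lambda_k|+\bar\lambda_k|\phi_k-1|+E\big[|\chi_k-1|;A_k\big]\Big). \tag{11}$$

Here $|\phi_k-1|\le Ct^{-1/2}$, and the last term is at most $Ct^{-1/4}P(A_k)+2P(\|\zeta_k\|>t^{1/4})$. By (9) and the moment bounds, the right side tends to zero. With (10), we obtain

$$E\big[e^{i\theta^\top\sqrt t\,\Delta_t};\ \tau\ge t\big]\to e^{-s^{d+1}}Ee^{i\theta^\top Z}.$$

For continuous $\varphi$ with compact support in $(0,\infty)\times\mathbb R^d$,

$$E\varphi(\tau/T,\sqrt\tau\,\Delta_\tau)=\sum_tE\big[\varphi(t/T,\sqrt t\,\Delta_t)\lambda_t;\ \tau\ge t\big].$$

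By (9), we may replace $\lambda_t$ by $\bar\lambda_t=(d+1)(t/T)^d/T$. Lévy's continuity theorem and dominated convergence then give the limit $E\varphi(W,Z)$. Since $\|\Delta_{\tau+1}-\Delta_\tau\|<\varepsilon$, the joint law follows.

**Mean squared error.** Splitting according to whether $u_t\in U$, Lemmas 3.2 and 3.3 give

$$E\big[\|\Delta_\tau\|^3;\tau\le T\big]\le\sum_{t\le T}E\big[\|\Delta_t\|^3\lambda_t\big]\le C\sum_{t\le T}t^{-3/2}(t\varepsilon)^d+C\varepsilon^n\le CT^{-3/2}.$$

The last step uses $\varepsilon^n\asymp T^{-n(n+2)/(n+1)}$. Lemma 3.2 with $\sigma=\max\{\tau,\lfloor T\rfloor\}$ also gives $E[\|\Delta_{\tau+1}\|^4;\tau>T]\le CT^{-2}$. So $T\|\Delta_{\tau+1}\|^2$ is uniformly integrable. Its mean tends to $E\|Z\|^2\,EW^{-1}=\Gamma(\frac d{d+1})\operatorname{tr}V$. ∎

By (10), $Z$ is also the limit law at deterministic times. Thus, in case (ii), passing the test is asymptotically no better than stopping at an independent random time.

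### 3.4. Analysis for Finite Datasets

Now draw $m_1$ samples from $p$ and $m_2$ samples from $q$ once, independently, and run SGTSVM with uniform sampling on this dataset. Probabilities refer to both the dataset and the sampling. Let $m=\min\{m_1,m_2\}$ and $N=m_1m_2$. The quantities $u^*,\kappa,T$ still refer to $p,q$, and $\bar u$ is the TWSVM solution of the dataset.

**Theorem 3.3.** Assume the conditions of Theorem 3.2(ii). Let $\varepsilon\to0$ and $m\to\infty$ with $m_1\asymp m_2$. If $n\ge2$, assume $b^*\ne-c_2$. If $n=1$, assume $m\varepsilon^{1/3}/\ln m\to\infty$. Then

$$\sup_{t\ge0}\big|P(\tau>t)-e^{-\Lambda(t)}\big|\to0,\qquad \Lambda(t)=\kappa\varepsilon^d\int_0^ts^de^{-(t-s)/N}\,ds. \tag{12}$$

*Proof.* The function $\Lambda$ increases continuously from $0$ to $\infty$. Fix $\ell>0$ and let $t=\lfloor\Lambda^{-1}(\ell)\rfloor$. By monotonicity, it suffices to prove $P(\tau>t)\to e^{-\ell}$.

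Put $L=\min\{t,N\}$ and $r=t\varepsilon$. Since $\Lambda(t)\asymp Lr^d$ and $\Lambda'(s)\le\kappa(s\varepsilon)^d$, we have

$$L\to\infty,\qquad r\asymp L^{-1/d}\gtrsim m^{-2/d},\qquad \Lambda(t)\to\ell.$$

Call an event *negligible* if its probability is $O(m^{-k})$ for every $k$. Index the $N$ pairs by $e$. By strong convexity, $\|\bar u-u^*\|\le\|N^{-1}\sum_eg(u^*,\xi_e)\|$. The vector on the right is a sum of two centred sample means with all moments finite. So the event $\|\bar u-u^*\|>m^{-1/4}$ is negligible.

Empirical moments of any fixed order are bounded with probability tending to one. Apply Lemma 3.2 conditionally on the dataset, with Markov's inequality and a union bound over $s$. This gives $\|u_s-\bar u\|\le s^{-0.45}$ and $\sqrt2(1+c_1\|z_s\|^2)\le s^{0.05}$ for all $s\ge t_0$, except with a probability that vanishes as $m\to\infty$ and then $t_0\to\infty$. Apart from such an exception,

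$$u_s\in U,\qquad |g^+(u_s,\xi_s)-g^+(\bar u,\xi_s)|\le s^{-2/5}\qquad(s\ge t_0). \tag{13}$$

The same holds with any $U_\beta$ in place of $U$. For fixed $t_0$, the first $t_0$ draws use distinct samples with probability tending to one. Hence $P(\tau<t_0)\to0$ by Lemma 3.3.

**The case $n=1$.** Here $T=o(N/\ln^2m)$, so $t\sim\ell^{1/3}T$. Fix a small $\beta>0$, and apply Bernstein's inequality on a grid of $m$ quantiles in each class. With probability tending to one, the empirical mass of every interval $I$ differs from its probability $P(I)$ by at most $\beta P(I)+C_\beta\ln m/m$.

For $u\in U$ and $y\le r_0$, the set $\{\xi:|g^+(u,\xi)|<y\}$ is the image of a square under the smooth inverse of $g^+(u,\cdot)$. Its boundary has length $O(y)$. It therefore lies between two unions of $O(\beta^{-2})$ grid cells of side $\beta y$, whose areas differ by $O(\beta y^2)$. Since the empirical law of pairs is a product, the fraction of pairs in this set is

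$$\lambda(u,y)+O(\beta y^2)+O_\beta(\ln^2m/m^2).$$

Condition on the dataset. Whenever $s<t_0$ or $u_s\notin U_\beta$, replace $A_s$ by an independent event of probability $\bar\lambda_s$. By (13) and $P(\tau<t_0)\to0$, this changes the first success only with vanishing probability. The new conditional success probabilities differ from the $\bar\lambda_s$ by $O(\beta)+o(1)$ in total over $s\le t$. Now (11) with $\theta=0$ proves the claim.

From now on, $n\ge2$.

**Replacing samples.** Give every sample an independent copy. Let $\bar u^e$ be the solution after the samples in $e$ are replaced by their copies, and define $\bar u^{ee'}$ similarly. Outside a negligible event, all these solutions are within $m^{-1/4}$ of $u^*$, and all augmented samples have norm at most $M=m^{1/(12n)}$.

By (5), evaluating $g^+$ at one of these solutions instead of another changes it by at most $CM^4/m\le\delta$, where $\delta=Cm^{-5/6}=o(r)$. Put $Y_e=|g^+(\bar u,\xi_e)|$. Since $\bar u^e$ is independent of $\xi_e$ and the density (7) is bounded on $U$,

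$$P(Y_e\le y)\le C(y+\delta)^d. \tag{14}$$

**Freezing the iterate.** Let $e_s$ be the pair drawn at time $s$, and fix $\beta\in(0,1)$. Suppose that, at some $s\in[t_0,t]$, the test succeeds although $Y_{e_s}\ge(1+\beta)s\varepsilon$, or fails although $Y_{e_s}<(1-\beta)s\varepsilon$. By (13) and Lemma 3.3(ii), we then have $\beta s\varepsilon<s^{-2/5}$ and $Y_{e_s}\le(1+1/\beta)s^{-2/5}$.

Take a union bound over times for $s\le N$, and over pairs for $s>N$. By (14) and $d\ge3$, the probability of this event is at most

$$C_\beta\sum_{s=t_0}^N(s^{-2/5}+\delta)^d+C_\beta N(N^{-2/5}+\delta)^d\le C_\beta t_0^{-1/5}+o(1).$$

Also by (14), $P(Y_{e_s}<s\varepsilon\text{ for some }s<t_0)\to0$.

Let $s_e$ be the last time up to $t$ at which $e$ is drawn, with $s_e=0$ if there is none. Put $J_\alpha=\#\{e:Y_e<\alpha\varepsilon s_e\}$. We have shown that

$$P(J_{1+\beta}=0)-o(1)\le P(\tau>t)\le P(J_{1-\beta}=0)+o(1).$$

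It remains to prove that $J=J_\alpha$ is asymptotically Poisson with mean $\alpha^d\ell$, for fixed $\alpha\in(0,2)$.

**The sampling sequence.** For $e\ne e'$ and $1\le i\le j\le t$,

$$P(s_e<i,\ s_{e'}<j)=(1-1/N)^{j-i}(1-2/N)^{t-j+1}\le P(s_e<i)P(s_{e'}<j).$$

So increasing functions of $s_e$ and $s_{e'}$ have nonpositive covariance. A given pair is drawn with probability at most $L/N$, and hence two given pairs with probability at most $(L/N)^2$.

Let $r_e=\alpha\varepsilon s_e\le2r$ and $\Sigma=\kappa\sum_er_e^d$. Then

$$E\Sigma=\kappa(\alpha\varepsilon)^d\sum_{s\le t}s^d(1-1/N)^{t-s}=\alpha^d\Lambda(t)+O(r^d),\qquad \operatorname{Var}\Sigma\le\kappa(2r)^dE\Sigma.$$

Thus $\Sigma\to\alpha^d\ell$ in mean square.

**The Poisson limit.** Put $I_e=\mathbf 1\{Y_e<r_e\}$ and $\tilde I_e=\mathbf 1\{|g^+(\bar u^e,\xi_e)|<r_e\}$. Let $I^e_{e'}$ and $J^e$ denote $I_{e'}$ and $J$ computed after replacing the samples in $e$, with the same sequence of indices. Given that sequence, $(J^e,\bar u^e)$ is independent of $\xi_e$ and has the law of $(J,\bar u)$. Therefore, for each $j\ge0$,

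$$\sum_eP(\tilde I_e=1,J^e=j)=E[\Sigma;J=j]+o(1)=\alpha^d\ell\,P(J=j)+o(1). \tag{15}$$

We compare (15) with $(j+1)P(J=j+1)=\sum_eP(I_e=1,J=j+1)$. The events in the two sums can differ in four ways. We bound the total probability of each, using $Lr^d\asymp1$ and the fact that only drawn pairs contribute.

1. $I_e\ne\tilde I_e$. Then $|g^+(\bar u^e,\xi_e)|$ is within $\delta$ of $r_e$. The total is $O(L\delta r^{d-1})=O(\delta/r)$.

2. $\tilde I_e=1$, and $I_{e'}\ne I^e_{e'}$ for some $e'$ disjoint from $e$. At $u=\bar u^{ee'}$, we then have $|g^+(u,\xi_e)|<3r$, while $|g^+(u,\xi_{e'})|$ is within $\delta$ of $r_{e'}$. Since $u,\xi_e,\xi_{e'}$ are independent, the total is $O(L^2\delta r^{2d-1})=O(\delta/r)$.

3. $\tilde I_e=I^e_{e'}=1$, where $e'$ equals $e$ or shares a sample with it. The modified dataset is independent of $\xi_e$, and there are $O(Nm)$ couples sharing a sample. By (14), the total is $O((L+L^2/m)r^{2d})=o(1)$.

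4. $\tilde I_e=I_{e'}=1$, where $e'\ne e$ shares a sample with $e$. At $u=\bar u^{ee'}$, both pairs have $|g^+|<3r$. If $x$ is shared, then $\|\hat x'-\hat x\|\le Cr$. If $\hat x$ is shared, both pairs satisfy $c_1u^\top z=-(b+c_2)+O(r)$. Subtracting their $w$-components then gives $|b+c_2|\,\|x'-x\|\le CrM$. Since $b^*\ne-c_2$, the probability for a drawn couple is at most $Cr^d(rM)^n$ in either case. The total is $O(L^2m^{-1}r^{2d-1}M^n)=O(M^n/(mr))=O(m^{-1/4})$.

Hence $(j+1)P(J=j+1)=\alpha^d\ell\,P(J=j)+o(1)$. By (14), $EJ$ is bounded, so $J$ is tight. The recursion identifies every limit as the required Poisson law. ∎

Evaluating (12) at its two extremes gives the following.

**Corollary 3.1.** Under the conditions of Theorem 3.3, $\tau$ has order $\max\{\varepsilon^{-d/(d+1)},\ \varepsilon^{-1}N^{-1/d}\}$. Moreover:

(i) if $T/N\to0$, then $P(\tau>sT)\to e^{-s^{d+1}}$;

(ii) if $T/N\to\infty$, then $P\big((\kappa N)^{1/d}\varepsilon\tau>s\big)\to e^{-s^d}$.

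The law for fresh samples thus remains valid long after every sample has been reused. It changes only when a typical pair is reused.

## 4. Experiments Revisited

We now apply the results to the settings of [1]. The numbers below are evaluations of our formulas; we have not rerun the software.

### 4.1. Artificial datasets

Figure 10 of [1] uses the classes $N(2,1)$ and $N(-2,1)$. We set all parameters to $0.1$, as in the preceding experiments there.

**Corollary 4.1.** With fresh samples from these classes, and equiprobable labels for PEGASOS:

(i) SGTSVM satisfies Theorem 3.2(ii), with $T\approx0.242\,\varepsilon^{-2/3}$;

(ii) for PEGASOS without bias, $\tau$ has order $\varepsilon^{-1/2}$;

(iii) for PEGASOS with bias, $\varepsilon\tau\to0.1$ in probability.

*Proof.* (i) The point $u^0=(24,-19)/161$ solves $Eg^+(u,\xi)=0$. By strong convexity,

$$\|u^*-u^0\|\le0.1\,E\big[\|\hat z\|;\ \hat x\le-71/12\big]<4\cdot10^{-5}.$$

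Hence $w^*\neq0$ and $\rho(u^*)>0.06$. At $u^0$, the pair (6) is $(2,-298/161)$. Formula (7) gives $\kappa=2p(x)q(\hat x)/(c_1c_2w^*)\approx211$.

(ii) Write $X=yx\sim N(2,1)$. The solution satisfies $w^*=cE[X;w^*X<1]$, which gives $0.1<w^*<0.2$. Near $w^*$, the subgradient $w-cX\mathbf 1\{wX<1\}$ is small exactly when $X$ is near $w/c$, since $w^{*2}/c<1$. So $\lambda(w,r)/r$ has a positive limit as $(w,r)\to(w^*,0)$. The proofs of Lemma 3.2 and of the bound $\lambda(w,r)\le Cr$ are unchanged. Now (9) and (11), with $d=1$ and $\theta=0$, prove the claim.

(iii) The objective $F$ is convex and even in $b$. It is strictly convex along every line on which $w$ varies, and also in $b$ at $w=w^*$. So $(w^*,0)$ is its unique minimizer. The squared distance $D_t$ to this point satisfies

$$E(D_{t+1}\mid\mathcal F_{t-1})\le(1+C/t^2)D_t+C/t^2-\tfrac2t\big(F(w_t,b_t)-\min F\big).$$

By supermartingale convergence, $D_t$ converges and the last terms are summable, almost surely. Hence $D_t\to0$.

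An active subgradient has size $|w_t-cX_t|+c$, and an inactive one has size $|w_t|\to w^*>c$. Almost surely none vanishes, since for $t\ge2$ the value $w_t$ is a multiple of a nonempty subsum of the $X_s$. Thus $\liminf\varepsilon\tau\ge c$. Near the minimizer, each iteration has probability bounded below of giving size less than $c+\beta$, for any fixed $\beta>0$. This proves the upper bound. ∎

The PEGASOS classifiers plotted in [1] do not pass through the origin, so we compare with the variant with bias. The two SGTSVM hyperplanes have the same scale $T$ by symmetry.

| $\varepsilon$ | SGTSVM, $T$ | PEGASOS, $0.1/\varepsilon$ | Ratio | Ratio reported in [1] |
|---|---|---|---|---|
| $10^{-4}$ | 112 | $10^3$ | 9 | about 10 |
| $10^{-5}$ | 522 | $10^4$ | 19 | about 10 |
| $10^{-6}$ | 2420 | $10^5$ | 41 | about 100 |

The reported gap has the order of magnitude that the test produces by itself, so it is not evidence of faster convergence. By the same measure, PEGASOS without bias would beat SGTSVM by an unbounded factor.

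### 4.2. Large scale datasets

Table 4 of [1] lists 24 tuned parameter settings for SGTSVM. Only one, $(c_1,c_2)=(2^{-3},2)$, satisfies $c_2>1+c_1$. A simple change restores the guarantee for the others: ignore the test before iteration $\lceil1/\varepsilon\rceil$. Lemma 3.2 then gives mean squared error $O(\varepsilon)$ for all $c_1,c_2$.

## 5. Conclusion

The termination test of SGTSVM is uniformly reliable exactly when $c_2>1+c_1$, where the hinge keeps every stochastic subgradient away from zero. When $\rho(u^*)>0$ and $\kappa>0$, the algorithm instead stops on meeting a pair whose subgradient nearly cancels. This gives a Weibull running time and, for fresh samples, a mean squared error of order $\varepsilon^{(n+1)/(n+2)}$. Our limit laws do not cover the degenerate cases $w^*=0$, $\rho(u^*)=0$ or $\kappa=0$. For finite datasets, the case $b^*=-c_2$ with $n\ge2$ and the case of very small tolerances with $n=1$ also remain open.
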